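# The Worst-Case Rate Loss of Receiver Quantization Under Nearest Neighbor Decoding: Vector Channels and Sub-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss in achievable rate, measured by the generalized mutual information (GMI), that is caused by receiver quantization. For the complex scalar channel with a Gaussian codebook, Zhou, Pang, and Zhang showed that the loss is $\log(1+\gamma\mathsf{SNR})$. For uniform quantizers, the least $\gamma$ is the normalized minimum mean square error $\mathsf{mmse}$. We extend these results to every known linear channel with white Gaussian noise, under linear processing and nearest neighbor decoding.

For Gaussian codebooks and arbitrary symmetric quantizers, the loss is at most $\frac12\sum_i\log(1+\gamma_i\mathsf{SNR}_i)$, summed over the real receive branches. Equality holds exactly when the branches are uncorrelated. Hence, for uniform quantizers with more than two levels, the loading factor of least mean square error is the unique minimax choice. When the branches share a quantizer and an SNR, we also find the exact largest loss over channels of rank $r$, whenever $r$ divides the number of branches.

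For strictly sub-Gaussian inputs, such as square QAM, a uniform quantizer with an input-independent loading factor obeys the same sum bound with $\gamma=(1+o(1))\mathsf{mmse}$ as the resolution grows, up to an extra $3e^{-1/(\gamma\mathsf{SNR}_i)}$ nats per branch. This holds uniformly in the input, the channel, and the SNRs. The extra term is absent under subtractive dithering and cannot be deleted from the undithered statement.

## I. Introduction

A receiver pays for the resolution of its analog-to-digital converters on every antenna and at every sample. The resolution and the rule for gain control are fixed when the hardware is designed, whereas the channel matrix and the modulation change during operation. A designer therefore needs a bound on the rate loss that holds for all of them.

The scalar Gaussian theory does not directly give such a bound. Correlated branches produce correlated distortion, which may combine coherently with the signal. Moreover, for a non-Gaussian input the achievable rate is no longer a function of second moments. This paper deals with both difficulties.

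### A. Related Work on Quantized Receivers

Building on [2], Zhou, Pang, and Zhang [1, Theorems 2 and 8] proved that the complex scalar channel with a Gaussian codebook has
$$I_{\rm GMI}=\log(1+\mathsf{SNR})-\log(1+\gamma\mathsf{SNR}),\tag{1}$$
where $\gamma$ depends only on the quantizer. For uniform quantizers they proved that one loading factor minimizes both $\gamma$ and the mean square error (MSE). They left multiantenna channels, OFDM, multiple access, and finite constellations for future study.

For vector channels, the Bussgang decomposition gives a log-determinant achievable rate [3], [4], whose GMI interpretation is developed in [5], [6]. This rate involves the full distortion covariance. Mollén et al. [7], [8] studied the corresponding covariance for nonlinear amplifiers, using Hermite expansions, and showed that distortion can be beamformed like the signal. Conditions under which the correlation is negligible are examined in [9].

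Other works use architectures in which the correlation does not arise. Demir and Björnson [10] quantize after diagonalizing the channel and obtain a sum of terms of the form (1). Atrsaei, Sarkiss, and Wigger [11] use subtractive dither and neglect overload. Approximate capacity results for receivers with configurable analog processing appear in [12].

For non-Gaussian inputs, [13] evaluates the Bussgang signal-to-distortion-plus-noise ratio, and [14] optimizes a generalized nearest neighbor metric. We are not aware of an earlier determination of the worst channel for the GMI loss, or of an asymptotically sharp loss bound that is uniform over a class of inputs.

### B. Related Work in Quantization Theory and Matrix Analysis

The high-resolution behavior of the optimal uniform quantizer is due to Hui and Neuhoff [15]. We use the classical Fourier analysis of the quantization error [16] and the properties of subtractive dither [17]. Our matrix inequalities start from the theorem of Bapat and Sunder [18] on the eigenvalues of a Schur product with a correlation matrix.

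### C. Our Work

*1) Problem.* We retain the architecture of [1], consisting of an i.i.d. codebook, scalar quantizers, and a nearest neighbor decoder. The channel matrix is now arbitrary and the input need not be Gaussian. We ask for the largest possible rate loss at given branch SNRs.

*2) Method.* For Gaussian inputs, we write the effect of quantization as a Schur product and apply majorization. For other inputs, a change of measure cancels the unknown output entropy and leaves a separate one-dimensional problem for each branch.

*3) Summary of Contribution.*

- In Sec. III, for Gaussian codebooks, we give the matrix form of (1) and prove that uncorrelated branches are the unique worst case (Theorem 5). For a common quantizer and SNR, we find the exact worst case of rank $r$ when $r$ divides the number of branches (Theorem 6). Both results hold at every resolution and contain (1).
- In Sec. IV, we show that the MSE-optimal loading factor is the unique minimax one for Gaussian codebooks and more than two levels (Corollary 7). It need not be optimal for a particular channel.
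- In Sec. V, we bound the loss of high-resolution uniform quantizers for all sub-Gaussian inputs, with overload included (Theorem 8). Among strictly sub-Gaussian inputs, the Gaussian is asymptotically the worst when the products $\mathsf{mmse}\cdot\mathsf{SNR}_i$ are all small or all large (Corollary 9).
- In Sec. VI, we show that the correction term in Theorem 8 cannot be deleted without dithering.

*Notation:* Logarithms are natural. The density of $\mathcal N(0,\tau)$ is $\phi_\tau$, and $\phi=\phi_1$. The Schur (entrywise) product is $\circ$. A correlation matrix is a positive semidefinite matrix with unit diagonal. We write $\lambda(\mathbf S)$ for the vector of eigenvalues, $\prec$ for majorization, and $\mathrm E[\xi;\mathcal E]$ for $\mathrm E[\xi 1_{\mathcal E}]$.

## II. Preliminaries

### A. Transceiver Architecture

The code symbols are i.i.d. copies of a vector $X\in\mathbb R^d$ with zero mean and identity covariance. Any precoder is absorbed into the channel matrix $\mathbf H\in\mathbb R^{n\times d}$, which the receiver knows. Put
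$$\mathbf S=\mathbf H\mathbf H^{\mathsf T},\qquad \mathsf{SNR}_i=S_{ii}>0.$$
With independent noise $Z\sim\mathcal N(0,\mathbf I_n)$, branch $i$ produces
$$V_i=\frac{(\mathbf HX)_i+Z_i}{\sqrt{1+\mathsf{SNR}_i}},\qquad Y_i=q_i(V_i).\tag{2}$$
Each $V_i$ has unit variance, and further gain control is absorbed into $q_i$. A complex antenna counts as two branches. The channel of [1] is the case $\mathbf S=\mathsf{SNR}\cdot\mathbf I_2$.

*1) Decoding rule.* The decoder minimizes the sum over the code block of $\|\mathbf Ay-\mathbf Bx\|^2$, where $\mathbf A$ and $\mathbf B$ are fixed matrices. All rates below
$$I_{\rm GMI}=\sup_{\mathbf A,\mathbf B}\ \mathrm E\log\frac{e^{-\|\mathbf AY-\mathbf BX\|^2}}{\mathrm E\big[e^{-\|\mathbf AY-\mathbf BX'\|^2}\,\big|\,Y\big]}\tag{3}$$
are achievable, and $I_{\rm GMI}\le I(X;Y)$ [20]. Here $X'$ is an independent copy of $X$. The *rate loss* is
$$\Lambda=I(X;V)-I_{\rm GMI}.$$
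Thus the benchmark is the optimal unquantized receiver with the same input.

*2) Quantizers.* A symmetric quantizer is a step function with finitely many steps that is odd away from its thresholds and is not almost everywhere zero. Let $G\sim\mathcal N(0,1)$, and let $h_k$ be the orthonormal Hermite polynomials. Define
$$a_k=\frac{\mathrm E[q(G)h_k(G)]}{\sqrt{\mathrm E[q(G)^2]}},\qquad \gamma=1-a_1^2=\sum_{k\ge2}a_k^2.\tag{4}$$
This $\gamma$ is the parameter in (1). It is positive because $q$ is not linear. For $q_i$ we write $a_{ik}$ and $\gamma_i$.

The $2K$-level uniform quantizer with step $\ell$ maps its input to the nearest of $\pm\ell/2,\dots,\pm(K-\frac12)\ell$. Its loading factor is $L=K\ell$. The minimum of $\mathrm E[(q(G)-G)^2]$ over $L$ is denoted by $\mathsf{mmse}$, and the minimizer by $L^*$.

### B. Two Known Results on the Generalized Mutual Information

**Proposition 1** ([1, Theorem 8], [15]): *For the uniform quantizer with $K>1$, the unique minimizer of $\gamma(L)$ is $L^*$, and $\gamma(L^*)=\mathsf{mmse}$. As $K\to\infty$,*
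$$\mathsf{mmse}=(1+o(1))\frac{\log(2K)}{3K^2}.\tag{5}$$

The next statement identifies (3) with the Bussgang rate; cf. [3], [5], [6].

**Proposition 2:** *Let $X$ be Gaussian, and let $(X,Y)$ have zero mean and nonsingular covariance. Then $I_{\rm GMI}$ is the mutual information of the jointly Gaussian pair with that covariance.*

*Proof:* The logarithm in (3) is a quadratic polynomial in $(X,Y)$, so it has the same expectation for the Gaussian pair. For that pair, the GMI is at most the mutual information. Equality is attained by the maximum likelihood metric, which has the form $\|\mathbf Ay-\mathbf Bx\|^2$. ∎

## III. Achievable Rate Under Gaussian Codebooks: Exact Results

In Secs. III and IV, $X\sim\mathcal N(0,\mathbf I_d)$ and all quantizers are symmetric.

### A. The Worst Channel at Given Branch SNRs

Let $\mathbf R$ be the covariance of $V$, and define
$$\Gamma_{ij}=\sum_{k\ge2}a_{ik}a_{jk}R_{ij}^{k-1},\qquad M_{ij}=a_{i1}a_{j1}+\Gamma_{ij}.\tag{6}$$
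Both matrices are positive semidefinite by the Schur product theorem. Their diagonal entries are $\Gamma_{ii}=\gamma_i$ and $M_{ii}=1$.

**Theorem 3:** *For the channel (2) with a Gaussian codebook,*
$$I_{\rm GMI}=\tfrac12\log\det(\mathbf I+\mathbf S\circ\mathbf M)-\tfrac12\log\det(\mathbf I+\mathbf S\circ\mathbf\Gamma).\tag{7}$$

*Proof:* Rescale $Y_i$ to have variance $1+\mathsf{SNR}_i$, which does not change (3). Mehler's identity $\mathrm E[h_k(V_i)h_l(V_j)]=R_{ij}^k1_{\{k=l\}}$ gives
$$\mathrm{Cov}(Y)=(\mathbf I+\mathbf S)\circ\mathbf M=\mathbf I+\mathbf S\circ\mathbf M.$$
Since $\mathrm E[X|V_i]$ is linear in $V_i$, we have $\mathrm E[YX^{\mathsf T}]=\mathrm{diag}(a_{i1})\mathbf H$. The linear projection of $Y$ on $X$ therefore has covariance $\mathbf S\circ(\mathbf M-\mathbf\Gamma)$. The residual has the nonsingular covariance $\mathbf I+\mathbf S\circ\mathbf\Gamma$, and Proposition 2 applies. ∎

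The form (7) is useful because of the following inequalities.

**Lemma 4:** *Let $\mathbf S$ be an $n\times n$ positive semidefinite matrix of rank at most $r$, where $1\le r\le n$. Let $\mathbf C$ be a correlation matrix.*

*(i) We have $\det(\mathbf I+\mathbf S\circ\mathbf C)\ge\det(\mathbf I+\mathbf S)$. Equality requires $\sum_{i,j}S_{ij}^2C_{ij}^2=\sum_{i,j}S_{ij}^2$.*

*(ii) For $\alpha\ge0$ and $\omega>0$,*
$$\log\frac{\det(\mathbf I+\alpha\mathbf S+\omega\,\mathbf S\circ\mathbf C)}{\det(\mathbf I+\omega\,\mathbf S\circ\mathbf C)}\ge\log\det\big(\mathbf I+(\alpha+\omega)\mathbf S\big)-r\log\Big(1+\frac{\omega\operatorname{tr}\mathbf S}{r}\Big).\tag{8}$$

*Proof:* See Appendix A. ∎

**Theorem 5:** *For a Gaussian codebook, every channel matrix, and all symmetric quantizers,*
$$\Lambda\le\frac12\sum_{i=1}^n\log(1+\gamma_i\mathsf{SNR}_i).\tag{9}$$
*Equality holds if and only if $\mathbf S$ is diagonal.*

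*Proof:* We have $I(X;V)=\frac12\log\det(\mathbf I+\mathbf S)$. Theorem 3 and Lemma 4(i) give
$$\Lambda\le\tfrac12\log\det(\mathbf I+\mathbf S\circ\mathbf\Gamma),$$
and Hadamard's inequality gives (9). Both steps are equalities when $\mathbf S$ is diagonal.

Conversely, the noise ensures that $|R_{ij}|<1$ for $i\ne j$. By the Cauchy–Schwarz inequality and $\gamma_i\gamma_j>0$,
$$|M_{ij}|\le\sqrt{(1-\gamma_i)(1-\gamma_j)}+|R_{ij}|\sqrt{\gamma_i\gamma_j}<1.$$
The equality condition of Lemma 4(i) then forces $S_{ij}=0$. ∎

*Remark:* Under maximum likelihood decoding, the analogue of (9) follows from (1) and the subadditivity of $h(V|Y)$. Theorem 5 shows that linear processing and nearest neighbor decoding already suffice.

*Remark (OFDM and multiple access):* One block of cyclic-prefix OFDM with independent circularly symmetric Gaussian symbols is an instance of (2) with equal branch SNRs. Its loss is thus at most $\log(1+\gamma\mathsf{SNR})$ per complex sample, for every power allocation and every impulse response covered by the prefix.

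Next let $X$ consist of the inputs $X^{(1)},X^{(2)},\dots$ of independent users, decoded successively. Apply Proposition 2 to user $j$ with output $(Y,X^{(1)},\dots,X^{(j-1)})$. By the chain rule for the Gaussian pair, the resulting rates add up to (7). Hence (9) also bounds the loss in sum rate, with all residual interference included.

### B. The Worst Channel of a Given Rank

If there are many more branches than streams, $\mathbf S$ is far from diagonal and (9) can be improved.

**Theorem 6:** *Let the codebook be Gaussian, let all branches use the same symmetric quantizer, and let $\operatorname{rank}\mathbf H\le r\le n$.*

*(i) For arbitrary branch SNRs, $\Lambda\le\frac r2\log\big(1+\frac\gamma r\sum_i\mathsf{SNR}_i\big)$.*

*(ii) Suppose that $\mathsf{SNR}_i=\mathsf{SNR}$ for all $i$. Put*
$$m=\frac nr,\qquad\beta=\frac{\mathsf{SNR}}{1+\mathsf{SNR}},\qquad\zeta=\sum_{k\ge2}a_k^2\beta^{k-1}.$$
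*Then*
$$\Lambda\le\frac r2\left[\log(1+m\,\mathsf{SNR})-\log\left(1+\frac{(1-\gamma)\,m\,\mathsf{SNR}}{1+\gamma\,\mathsf{SNR}+(m-1)\zeta\,\mathsf{SNR}}\right)\right].\tag{10}$$
*If $m$ is an integer, equality is attained when each of $r$ independent streams is received with equal gains on its own $m$ branches.*

*Proof:* For (i), note that $\mathbf S\circ\mathbf M=(1-\gamma)\mathbf S+\mathbf S\circ\mathbf\Gamma$. Apply (8) to (7) with $\mathbf C=\mathbf\Gamma/\gamma$, $\alpha=1-\gamma$, and $\omega=\gamma$.

For (ii), we first separate the white part of the distortion. The matrix $\mathbf\Psi=\mathbf S/\mathsf{SNR}$ is a correlation matrix, and $R_{ij}=\beta\Psi_{ij}$ for $i\neq j$. We have $0<\zeta<\gamma$, and
$$C_{ij}=\frac1\zeta\sum_{k\ge2}a_k^2\beta^{k-1}\Psi_{ij}^{k-1}$$
defines a correlation matrix with $\mathbf\Gamma=(\gamma-\zeta)\mathbf I+\zeta\mathbf C$. Put
$$N_0=1+(\gamma-\zeta)\mathsf{SNR},\qquad\alpha=\frac{1-\gamma}{N_0},\qquad\omega=\frac{\zeta}{N_0}.$$
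Dividing both matrices in (7) by $N_0$ shows that $2I_{\rm GMI}$ equals the left side of (8). Let $\lambda_1,\dots,\lambda_r$ be the $r$ largest eigenvalues of $\mathbf S$, whose mean is $m\,\mathsf{SNR}$. Then
$$2\Lambda\le\sum_{j=1}^r\log\frac{1+\lambda_j}{1+(\alpha+\omega)\lambda_j}+r\log(1+\omega m\,\mathsf{SNR}).$$
Since $\alpha+\omega\le1$, the summand is concave in $\lambda_j$. Replacing every $\lambda_j$ by the mean gives (10).

For the stated channel, $\mathbf\Psi$ consists of $r$ all-ones blocks. Thus $\mathbf C=\mathbf\Psi$, $\mathbf S\circ\mathbf C=\mathbf S$, and $\lambda_j=m\,\mathsf{SNR}$ for all $j\le r$. Every step is then an equality. ∎

*Remark:* At $m=1$, (10) reduces to (9). For one-bit quantizers, the arcsine law gives $\zeta=\frac2\pi\big(\frac{\arcsin\beta}{\beta}-1\big)$. On the extremal channel, ignoring the distortion correlation amounts to setting $\zeta=0$. That approximation predicts an effective SNR linear in $m$, whereas the true effective SNR saturates at $(1-\gamma)/\zeta$.

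## IV. Optimal Uniform Quantization Over All Channels

The consistency between MSE minimization and rate maximization found in [1] extends to vector channels in minimax form.

**Corollary 7:** *Fix the branch SNRs and $K>1$. Let branch $i$ use the $2K$-level uniform quantizer with loading factor $L_i$. For Gaussian codebooks,*
$$\min_{L_1,\dots,L_n}\ \max_{\mathbf H}\ \Lambda=\frac12\sum_{i=1}^n\log(1+\mathsf{mmse}\cdot\mathsf{SNR}_i),\tag{11}$$
*where $\mathbf H$ ranges over all matrices with these SNRs and any number of columns. The unique minimizer is $L_1=\dots=L_n=L^*$.*

*Proof:* By Theorem 5, the inner maximum is $\frac12\sum_i\log(1+\gamma(L_i)\mathsf{SNR}_i)$. Apply Proposition 1 to each term. ∎

For example, 6-bit converters have $\mathsf{mmse}\approx1.04\times10^{-3}$ [1, Table I]. At 20 dB per antenna they lose less than $0.15$ bit per complex antenna, whatever the channel matrix.

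*Remark:* The factor $L^*$ need not be optimal for a particular channel. Take the extremal channel of Theorem 6 with $r=1$ and $m\to\infty$. If $a_3\neq0$, its limiting effective SNR $(1-\gamma)/\zeta$ is asymptotic to $(a_1/a_3)^2\beta^{-2}$ as $\beta\to0$. For $K=2$, Gaussian integration by parts gives
$$\sqrt6\,\frac{a_3}{a_1}=\frac{2\ell^2}{2+e^{\ell^2/2}}-1.$$
This is about $-0.456$ at the MSE-optimal step $0.9957$, and about $-0.074$ at $\ell=1.7$. For a sufficiently low SNR and a sufficiently large array, the second step gives an effective SNR more than 30 times larger.

## V. Asymptotic Analysis: Sub-Gaussian Inputs

### A. A Bound Uniform in the Input and the Channel

For $\kappa\ge1$, call the input $\kappa$-*sub-Gaussian* if
$$\mathrm E\,e^{s^{\mathsf T}X}\le e^{\kappa\|s\|^2/2}\quad\text{for all }s\in\mathbb R^d.$$
The case $\kappa=1$ is called *strictly* sub-Gaussian. The property is preserved by stacking independent symbols. By Hoeffding's lemma, every zero-mean finite constellation has it for some $\kappa$.

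Equiprobable $M$-PAM is strictly sub-Gaussian. Indeed, at spacing 2 its variance is $(M^2-1)/3$, and its moment generating function is
$$\frac{\sinh Ms}{M\sinh s}=\prod_{j\ge1,\ M\nmid j}\Big(1+\frac{M^2s^2}{\pi^2j^2}\Big)\le e^{(M^2-1)s^2/6}.$$
Hence square QAM is strictly sub-Gaussian. So is PSK of order divisible by four, which is a mixture of rotated copies of 4-QAM.

We treat two receivers together. Put $q_u(v)=q(v+u)-u$ and $Y_i=q_{U_i}(V_i)$. In the *undithered* receiver (2), $U_i=0$. In the *subtractively dithered* receiver, the $U_i$ are uniform on $[-\ell/2,\ell/2]$ and independent of each other and of everything else.

**Theorem 8:** *Fix $\kappa\ge1$. There are an integer $K_0$ and a sequence*
$$\bar\gamma_K=(\kappa+o(1))\,\mathsf{mmse}\qquad(K\to\infty),$$
*both depending only on $\kappa$, with the following property. Let $K\ge K_0$, and let every branch use the $2K$-level uniform quantizer with a loading factor satisfying*
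$$1\le L/\sqrt\kappa-2\sqrt{\log(2K)}\le2.\tag{12}$$
*Then, for every channel matrix of any size and every $\kappa$-sub-Gaussian input,*
$$\Lambda\le\sum_{i=1}^n\left[\frac12\log(1+\bar\gamma_K\mathsf{SNR}_i)+3\exp\Big(-\frac1{\bar\gamma_K\mathsf{SNR}_i}\Big)\right].\tag{13}$$
*Under subtractive dithering, (13) holds without the exponential terms.*

The proof occupies Secs. V-B and V-C. The decoder it uses only weights each branch according to its SNR. We first record the sense in which the bound is sharp.

**Corollary 9:** *For the undithered $2K$-level uniform quantizer, let $\Lambda^*=\inf_L\sup\Lambda$. The supremum is over all strictly sub-Gaussian inputs and all channels with given branch SNRs. Let $K\to\infty$, allowing $n$ and the SNRs to vary. If $\mathsf{mmse}\cdot\max_i\mathsf{SNR}_i\to0$ or $\mathsf{mmse}\cdot\min_i\mathsf{SNR}_i\to\infty$, then*
$$\Lambda^*=(1+o(1))\,\frac12\sum_{i=1}^n\log(1+\mathsf{mmse}\cdot\mathsf{SNR}_i).$$

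*Proof:* The lower bound follows from (11). For the upper bound, use (13) and $\log(1+(1+\epsilon)x)\le(1+\epsilon)\log(1+x)$ for $\epsilon\ge0$. The ratio $e^{-1/x}/\log(1+x)$ vanishes as $x\to0$ and as $x\to\infty$. ∎

### B. Reduction to a Single Branch

Write $V_i=T_i+N_i$ for the signal and noise parts in (2). Their variances are $\beta_i=\mathsf{SNR}_i/(1+\mathsf{SNR}_i)$ and $\nu_i=1-\beta_i$. The next lemma is a change of measure of the Donsker–Varadhan type, and it holds for any input.

**Lemma 10:** *For each $i$, let $\tau_i>0$, and let $w_i(v,u)>0$ satisfy $\mathrm E|\log w_i(V_i,U_i)|<\infty$ and*
$$\mathrm E\int\phi_{\tau_i}\big(q_{U_i}(v)-t\big)\,w_i(v,U_i)\,\mathrm dv\le F_i\quad\text{for all }t\in\mathbb R.\tag{14}$$
*Then $\Lambda\le\sum_i\Theta_i$, where*
$$\Theta_i=\frac12\log\frac{\tau_i}{\nu_i}+\frac{\mathrm E[(Y_i-T_i)^2]-\tau_i}{2\tau_i}-\mathrm E\log w_i(V_i,U_i)+\log F_i.\tag{15}$$

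*Proof:* Let $f$ be the density of $V$, and put $\tilde f(y)=\mathrm E\prod_i\phi_{\tau_i}(y_i-T_i)$. The metric $\sum_i(Y_i-T_i)^2/(2\tau_i)$ is admissible in (3), so
$$I_{\rm GMI}\ge\sum_i\mathrm E\log\phi_{\tau_i}(Y_i-T_i)-\mathrm E\log\tilde f(Y).$$
By Jensen's inequality,
$$\mathrm E\log\frac{\tilde f(Y)\prod_iw_i(V_i,U_i)}{f(V)}\le\log\mathrm E\int_{\mathbb R^n}\prod_i\phi_{\tau_i}\big(q_{U_i}(v_i)-T_i\big)\,w_i(v_i,U_i)\,\mathrm dv.$$
Given $T$, the integral and the expectation over $U$ factor across branches. By (14), the right side is at most $\sum_i\log F_i$. Hence
$$h(V)+\mathrm E\log\tilde f(Y)\le\sum_i\big(\log F_i-\mathrm E\log w_i(V_i,U_i)\big).$$
Combine these bounds with $I(X;V)=h(V)-\frac12\sum_i\log(2\pi e\nu_i)$. ∎

From now on we omit the branch index. Define the unclipped quantizer $q^\circ(v)=\ell(\lfloor v/\ell\rfloor+\frac12)$, and put
$$Y^\circ=q^\circ_U(V),\qquad W=Y^\circ-V,\qquad D=\ell^2/12.$$
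Let $\eta=e^{-2\pi^2\nu/\ell^2}$ without dither and $\eta=0$ with dither. Let $\bar\eta=\sum_{k\ge1}\eta^{k^2}$.

**Lemma 11:** *For any input,*
$$|\mathrm E[W|T]|\le\min\{\ell\eta,\,2\bar\eta|T|\},\quad|\mathrm E[NW]|\le(2\nu+D)\eta,\quad|\mathrm E[W^2]-D|\le2D\eta.\tag{16}$$
*Moreover, for all real $s$,*
$$\mathrm E\,e^{sq^\circ_U(N)}\le\exp\big((\nu+D)(1+4\bar\eta)s^2/2\big).\tag{17}$$

*Proof:* See Appendix B. ∎

### C. Proof of Theorem 8

All $O(\cdot)$ and $o(\cdot)$ terms refer to $K\to\infty$ with $\kappa$ fixed. They are uniform in the input, the SNR, and $L$ in (12). Put $x=D\cdot\mathsf{SNR}$. We shall choose $\tau$ and $w$ so that
$$\Theta\le\frac12\log(1+x)+o(1)\frac{x}{1+x}+3e^{-1/x},\tag{18}$$
with the last term absent under dithering.

*Step 1: Overload.* Let $\delta=e^{-L^2/(2\kappa)}$. By (12), $\delta\le(2K)^{-2}e^{-2\sqrt{\log(2K)}}$. Since $D=L^2/(12K^2)$,
$$L\ell\to0,\qquad\log(1/D)=O(L^2),\qquad L^4\delta/D\to0.\tag{19}$$
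Outside the event $\mathcal O=\{|V+U|\ge L\}$ we have $Y=Y^\circ$. On $\mathcal O$, for $K\ge2$,
$$|V|\ge L-\ell,\qquad|Y|\le\min\{|V|,|Y^\circ|\},\qquad|Y^\circ-Y|\le|V|.\tag{20}$$
These are pointwise facts, valid for any quantizer input.

For $\theta\in[0,1]$, let $V_\theta=\theta T+N$. The variables $T$ and $V_\theta$ are sub-Gaussian with variance proxies $\kappa\beta$ and $\kappa$. Therefore $\Pr(|V_\theta|\ge L-\ell)=O(\delta)$. The moment norms of order $4L^2$ are $O(\sqrt\beta L)$ for $T$, and $O(L)$ for $N$ and $V_\theta$.

Apply Hölder's inequality with exponent $L^2$, noting that $\delta^{-1/L^2}=e^{1/(2\kappa)}$. This gives
$$\mathrm E[L^2+V^2+T^2;\mathcal O]=O(L^2\delta),\tag{21}$$
$$\mathrm E\big[T^2|NV_\theta|;\,|V_\theta|\ge L-\ell\big]=O(\beta L^4\delta).\tag{22}$$

Without dither, $\eta=\exp\big(-\frac{\pi^2}{6D(1+\mathsf{SNR})}\big)$. Thus, for large $K$,
$$\eta\le e^{-1/x}\ \text{ if }\mathsf{SNR}\ge2,\qquad\eta\le D^3\ \text{ if }\mathsf{SNR}<2.\tag{23}$$

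*Step 2: The case $\mathsf{SNR}\ge1/L$.* Take $\tau=\nu+D$, which is at most 2 for large $K$. With $y=q^\circ_u(v)$, define
$$w^\circ(v,u)=\exp\big(y(y-v)-Dy^2/2\big).$$
Let $w=w^\circ$ where $|v+u|<L$, and let $w=D^3\phi(v)$ elsewhere.

We first verify (14). Since $\sinh z/z\le e^{z^2/6}$, the integral of $w^\circ$ over the cell with midpoint $y$ is
$$\ell\,\frac{\sinh(y\ell/2)}{y\ell/2}\,e^{-Dy^2/2}\le\ell.$$
The region $|v+u|<L$ therefore contributes at most $\ell\sum_{j\in\mathbb Z}\phi_\tau\big((j+\frac12)\ell-u-t\big)$. With dither, this sum averages to one. Without dither, Poisson summation bounds it by
$$1+2\sum_{k\ge1}\eta^{k^2}e^{-\pi^2k^2/6}\le1+0.4\eta.$$
The overload region contributes at most $D^3/\sqrt\tau\le D^2$. So we may take $F=1+0.4\eta+D^2$.

Next we evaluate the two expectations in (15). Since $Y^\circ=T+N+W$, (16) gives $\mathrm E[(Y^\circ)^2]=1+O(\eta+D)$ and
$$\mathrm E\log w^\circ=\mathrm E[Y^\circ W]-\tfrac D2\mathrm E[(Y^\circ)^2]=\mathrm E[NW]+\tfrac D2+O(\ell\eta+D^2).$$
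On $\mathcal O$, both $\log w$ and $\log w^\circ$ are $O(L^2+V^2)$. By (20) and (21),
$$\mathrm E\log w=\mathrm E\log w^\circ+O(L^2\delta),$$
$$\mathrm E[(Y-T)^2]\le\nu+2\mathrm E[NW]+\mathrm E[W^2]+O(L^2\delta).$$
Substitution into (15) yields
$$\Theta\le\frac12\log\frac\tau\nu-\frac D2+\Big(\frac1\tau-1\Big)\mathrm E[NW]+\frac{\mathrm E[W^2]-D}{2\tau}+0.4\eta+O\Big(\ell\eta+\frac{D^2+L^2\delta}{\tau}\Big).$$

The first two terms total at most $\frac12\log(1+x)$, because $\tau/\nu=1+D+x\le e^D(1+x)$. By (16) and $|1/\tau-1|\le1/\tau$, the next two total at most $(2\nu+2D)\eta/\tau=2\eta$. Finally, $\mathsf{SNR}\ge1/L$ gives
$$\frac1\tau\le\frac{1+\mathsf{SNR}}{1+x}\le\frac{1+L}{D}\cdot\frac x{1+x}.$$
For large $K$ we obtain
$$\Theta\le\frac12\log(1+x)+3\eta+O\Big(LD+\frac{L^3\delta}D\Big)\frac x{1+x}.$$
By (23), the term $3\eta$ is either at most $3e^{-1/x}$ or can be absorbed into the remainder $O(D^2/\tau)$. Together with (19), this proves (18).

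*Step 3: The case $\mathsf{SNR}<1/L$.* Here every error must be proportional to the SNR, so we use a different weight:
$$\tau=\nu+D+D^2,\qquad w(v,u)=\frac{\phi_\nu(v)}{\phi_\tau(q_u(v))}.$$
In this case $\nu\ge1/2$ and $\bar\eta=O(D^3)$. The variables $q_U(N)$ and $q^\circ_U(N)$ are symmetric, and $|q_U(N)|\le|q^\circ_U(N)|$. By (17), for large $K$ and all $s$,
$$\mathrm E\,e^{sq_U(N)}=\mathrm E\cosh(sq_U(N))\le\mathrm E\cosh(sq^\circ_U(N))\le e^{\tau s^2/2}.$$
The left side of (14) equals $\mathrm E\exp\big(tq_U(N)/\tau-t^2/(2\tau)\big)$, so we may take $F=1$. Using $\mathrm E[V^2]=1$ and $\mathrm E[TV]=\beta$, we reduce (15) to
$$\Theta=\frac\beta2\Big(\frac1\nu-\frac1\tau\Big)+\frac{\mathrm E[T(Y^\circ-Y)]-\mathrm E[TW]}\tau.\tag{24}$$
The first term is at most $(1+D)(1+1/L)x/2$. By (16), $\mathrm E[TW]=O(\beta D^3)$.

For the remaining term, put $c=q^\circ-q$ and $g(t)=\mathrm E\,c(t+N+U)$. Symmetry gives $g(0)=0$. Differentiating the Gaussian density gives $g'(t)=\nu^{-1}\mathrm E[Nc(t+N+U)]$. By (20) and (22),
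$$\mathrm E[T(Y^\circ-Y)]=\mathrm E[Tg(T)]=\frac1\nu\int_0^1\mathrm E\big[T^2N\,c(V_\theta+U)\big]\,\mathrm d\theta=O(\beta L^4\delta).$$
Since $\beta\le x/D$, (19) and (24) give $\Theta\le(1+o(1))x/2$. As $x\le D\to0$, this implies (18) without its last term.

*Step 4: Conclusion.* For $0\le\epsilon\le1$,
$$\frac12\log(1+x)+\frac\epsilon4\cdot\frac x{1+x}\le\frac12\log\big(1+(1+\epsilon)x\big).$$
Choose $\epsilon_K\to0$ so that $\epsilon_K/4$ dominates the $o(1)$ in (18). Let $\bar\gamma_K$ be $1+\epsilon_K$ times the largest $D$ allowed by (12). By (5), $\bar\gamma_K=(\kappa+o(1))\mathsf{mmse}$. Lemma 10 now gives (13), and likewise its dithered version. ∎

## VI. Discussion on the Exponential Term

When the noise is small compared with the step size, a constellation can sit on the thresholds of the quantizer. Some correction term in (13) is then necessary, whichever decoder is used.

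**Proposition 12:** *Let $\kappa=n=1$, with no dither. For all large $K$ there are a loading factor satisfying (12), an SNR, and an equiprobable PAM input such that $\mathsf{mmse}\cdot\mathsf{SNR}\to25/12$ and*
$$\liminf_{K\to\infty}\big(I(X;V)-I(X;Y)\big)>0.61>\frac12\log\Big(1+\frac{25}{12}\Big).$$

*Proof:* Choose an integer $J$ so that $\ell=\big(J(J+1)/3+1/25\big)^{-1/2}$ gives a loading factor in (12). This is possible because, in that range, consecutive values of $J$ change $L$ by $O(L^2/K)$.

Let $T$ be uniform on $\{j\ell:|j|\le J\}$, and let $\nu=\ell^2/25$. Then $V$ has unit variance. By (5), $\mathsf{mmse}\sim\ell^2/12$, so $\mathsf{mmse}\cdot\mathsf{SNR}\to25/12$.

With probability tending to one, $V$ lies in a cell whose two endpoints are constellation points. Given such a cell, these endpoints are equally likely and are the most likely inputs. No posterior probability then exceeds $1/2$, so $H(X|Y)\ge\log2-o(1)$.

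On the other hand, $X$ is determined by $V$ and the integer nearest to $N/\ell$. This integer is a rounded $\mathcal N(0,1/25)$ variable, whose entropy is below $0.076$. Hence
$$I(X;V)-I(X;Y)=H(X|Y)-H(X|V)\ge\log2-0.076-o(1).$$
Finally, $\log 2-0.076>0.617$ and $\frac12\log(37/12)<0.564$. ∎

## VII. Concluding Remarks

For Gaussian codebooks, the scalar loss of [1], summed over the branches, is exactly the worst case over all linear channels. A resolution and a loading factor chosen from the scalar formula therefore keep their guarantee in multiantenna, OFDM, and multiple-access systems. At high resolution, a slightly larger loading factor extends the guarantee to strictly sub-Gaussian inputs, up to the corrections in (13).

These results concern the loss at a fixed input distribution and do not determine the capacity of the quantized channel. Theorem 8 is asymptotic in the resolution, and we have not optimized its convergence rate. The following questions remain open.

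- Does the rank-dependent bound (10) have a counterpart for non-Gaussian inputs?
- What is the worst input for the undithered receiver when $\mathsf{mmse}\cdot\mathsf{SNR}$ is of order one?
- Is the factor $\kappa$ in Theorem 8 the best possible when $\kappa>1$?

## Appendix A: Proof of Lemma 4

Put $\mathbf E=\mathbf S\circ\mathbf C$. We recall why $\lambda(\mathbf E)\prec\lambda(\mathbf S)$ [18]. Let $e_i$ and $s_j$ be orthonormal eigenbases of $\mathbf E$ and $\mathbf S$, and define
$$P_{ij}=e_i^{\mathsf T}\big((s_js_j^{\mathsf T})\circ\mathbf C\big)e_i.$$
Schur multiplication by $\mathbf C$ preserves positive semidefiniteness, the identity, and the trace. Hence $\mathbf P$ is doubly stochastic, and $\lambda(\mathbf E)=\mathbf P\lambda(\mathbf S)$.

The inequality in (i) follows from Jensen's inequality for $\log(1+\lambda)$. By strict concavity, equality forces $\lambda_i(\mathbf E)=\lambda_j(\mathbf S)$ whenever $P_{ij}>0$. Then $\operatorname{tr}\mathbf E^2=\operatorname{tr}\mathbf S^2$, which is the stated condition.

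For (ii), the left side of (8) is twice the mutual information of a Gaussian channel with signal covariance $\alpha\mathbf S$ and noise covariance $\mathbf I+\omega\mathbf E$. We degrade this channel twice.

First, project the output onto an $r$-dimensional subspace containing the range of $\mathbf S$. Let $\mathbf S_0$ and $\mathbf E_0$ be the $r\times r$ compressions of $\mathbf S$ and $\mathbf E$. The matrix $\mathbf S_0$ has the same nonzero eigenvalues as $\mathbf S$. By eigenvalue interlacing, $\lambda(\mathbf E_0)$ is weakly submajorized by $\lambda(\mathbf S_0)$.

Second, we use the fact that a vector weakly submajorized by another can be increased coordinatewise to a vector majorized by it [19, 5.A.9]. Raising the eigenvalues of $\mathbf E_0$ in this way gives $\mathbf E_1\succeq\mathbf E_0$ with $\lambda(\mathbf E_1)\prec\lambda(\mathbf S_0)$. Add independent Gaussian noise of covariance $\omega(\mathbf E_1-\mathbf E_0)$.

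By data processing, the left side of (8) is at least
$$\log\det(\mathbf I+\alpha\mathbf S_0+\omega\mathbf E_1)-\log\det(\mathbf I+\omega\mathbf E_1).$$
With $\sigma=\alpha+\omega$, concavity of $\log\det$ bounds the first term from below by
$$\frac\alpha\sigma\log\det(\mathbf I+\sigma\mathbf S_0)+\frac\omega\sigma\log\det(\mathbf I+\sigma\mathbf E_1).$$
By majorization, this is at least $\log\det(\mathbf I+\sigma\mathbf S)$. Since $\operatorname{tr}\mathbf E_1=\operatorname{tr}\mathbf S$, the subtracted term is at most $r\log(1+\omega\operatorname{tr}\mathbf S/r)$. ∎

## Appendix B: Proof of Lemma 11

With dither, the error of the unclipped quantizer is uniform on $[-\ell/2,\ell/2]$ and independent of the signal and the noise [17]. Then (16) is immediate, and (17) follows from $\sinh z/z\le e^{z^2/6}$.

Without dither, $W=\psi(V)$, where $\psi$ has period $\ell$ and $\psi(v)=\ell/2-v$ on $[0,\ell)$. Averaging over $N$ multiplies the $k$th Fourier coefficient of a function of period $\ell$ by $\eta^{k^2}$. Hence
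$$\mathrm E[W|T=t]=\frac\ell\pi\sum_{k\ge1}\frac{\eta^{k^2}}k\sin\frac{2\pi kt}\ell,$$
$$\mathrm E[W^2|T=t]=D+\frac{\ell^2}{\pi^2}\sum_{k\ge1}\frac{\eta^{k^2}}{k^2}\cos\frac{2\pi kt}\ell,$$
$$\mathrm E[NW|T=t]=\nu\frac{\mathrm d}{\mathrm dt}\mathrm E[W|T=t]=2\nu\sum_{k\ge1}\eta^{k^2}\cos\frac{2\pi kt}\ell.$$
From $k^2\ge3k-2$ and $1/(1-e^{-a})\le1+1/a$, we get
$$\bar\eta\le\frac\eta{1-\eta^3}\le\eta\Big(1+\frac{2D}{\pi^2\nu}\Big).$$
This gives the bound on $\mathrm E[NW]$. The bound on $\mathrm E[W^2]$ follows from $\sum_kk^{-2}=\pi^2/6$, and the bound $2\bar\eta|T|$ follows from $|\sin a|\le|a|$. The bound $\ell\eta$ follows from the first series if $\eta\le1/2$, and from $|W|\le\ell/2$ otherwise.

For (17), let $s\ne0$, $z=s\ell/2$, and $\vartheta_k=2\pi k\nu s/\ell$. The $k$th Fourier coefficient of $e^{s\psi}$ is $\sinh z/(z+\mathrm j\pi k)$. Exponential tilting gives $\mathrm E\,e^{sq^\circ(N)}=e^{\nu s^2/2}\,\mathrm E\,e^{s\psi(N+\nu s)}$, so
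$$\mathrm E\,e^{sq^\circ(N)}=e^{\nu s^2/2}\,\frac{\sinh z}z\left[1+2\sum_{k\ge1}\eta^{k^2}\,\frac{z^2\cos\vartheta_k+\pi kz\sin\vartheta_k}{z^2+\pi^2k^2}\right].$$
Each fraction in the sum has absolute value at most $z^2/\pi^2+\nu s^2\le(\nu+D)s^2$. The bracket is therefore at most $\exp\big(2\bar\eta(\nu+D)s^2\big)$. Together with $\sinh z/z\le e^{Ds^2/2}$, this proves (17). ∎
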